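# Rumor Source Detection with Multiple Observations on Graphs with Cycles: Hyperbolic Tilings, Cayley Graphs and Their Products

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One source starts $k$ independent rumors, each following the susceptible-infectious model with exponential delays, and only the set of infected nodes is seen for each rumor. On regular trees of degree at least three, the maximum likelihood detector is known to find the source with an error exponentially small in $k$, however large the infected sets are. We prove the same for a wide class of vertex-transitive graphs with cycles. The class contains all regular tilings of the hyperbolic plane, and all locally finite Cayley graphs of torsion-free acylindrically hyperbolic groups and of torsion-free finite-index subgroups of $\mathrm{SL}_d(\mathbb Z)$, $d\ge2$. It also contains the Cartesian products of these graphs and of regular trees of degree at least three, with one another and with lattices $\mathbb Z^m$. On each such graph, $\Theta(\log(1/\epsilon))$ snapshots are necessary and sufficient for error $\epsilon$, uniformly in the snapshot sizes. The general theorem assumes a combinatorial condition on a transitive symmetry group whose node stabilizers are maximal finite subgroups. If the stabilizers are merely finite, large snapshots identify the source up to a finite block of nodes and no further. The constants depend on the graph, and we make no claim of computational efficiency.

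**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Network problems

**General Terms:** Theory

**Keywords:** Rumor spreading, multiple observations, maximum likelihood detection, Cayley graphs, first-passage percolation

## 1. INTRODUCTION

When spam or a false story is launched repeatedly from one account, each launch leaves a footprint, and an investigator can pool the footprints to find the origin. The benefit of pooling is well understood on regular trees. Contact networks, however, have cycles. A rumor can then reach a node along many routes, the snapshot does not show which route was used, and rumor centrality no longer gives the likelihood.

In this paper, we ask whether the source is still determined exactly by a number of snapshots that does not grow with the size of the outbreaks.

### 1.1 Related Works

Shah and Zaman [2, 3] introduced rumor centrality for the susceptible-infectious (SI) model and analyzed it on regular and random trees. Confidence sets from one snapshot of a regular tree were constructed in [4], and the optimal order of their log-size was found in [5].

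The closest work is that of Wang, Dong, Zhang and Tan [1]. Their Theorem 4 concerns $k$ independent snapshots of the $\delta$-regular tree, $\delta\ge3$. It gives the limiting correct detection probability $\phi_k(\delta)$ of the Maximum Likelihood (ML) detector as an integral. Together with their monotonicity theorem, it shows that
$$1-\phi_k(\delta)\le \tfrac34(\pi/4)^{k-1}.$$
For graphs with cycles they simulate a breadth-first heuristic, and leave exact detectability as a question. Rácz and Richey [6] obtained exponential convergence for adaptive diffusions, again on regular trees.

The guarantees we know beyond trees are of other kinds. The authors in [7] construct confidence sets with valid coverage on any graph, but do not bound their size. The authors in [8] treat independent cascades of restricted duration on Erdős–Rényi graphs. The detector in [9] uses a noisy time series of the spread.

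Several of our ingredients are borrowed. Locating a source as the median of three independent directions appears in [6]. Our condition on groups abstracts the familiar properness of actions on generic tuples of boundary points [10, 11]. Exponentially weighted population counts come from branching random walk [12], and record times for subadditive quantities are used as in [13]. Lemma 1 is the classical optimality of Pitman-type equivariant rules, proved by mass transport [14].

### 1.2 Our Contributions

(1) We extend the exponential convergence in [1, Theorem 4] to every graph with a transitive action of an *admissible* group (Section 3) whose stabilizers are maximal finite subgroups. The bound holds for the ML detector and for all snapshot sizes.

(2) We verify this hypothesis for the graphs listed in the abstract. They include one-ended graphs such as hyperbolic tilings, and graphs containing Euclidean lattices, such as the product of a tree with $\mathbb Z^m$.

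(3) For admissible groups with arbitrary finite stabilizers, we show that the limiting detection probability converges exponentially fast to $1/b$. Here $b$ is the common size of the classes of asymptotically indistinguishable sources.

This answers the question of [1] for these graphs, not for all graphs. We obtain no closed form, so on regular trees the formula of [1] remains more precise.

### 1.3 Organization

Section 2 describes the model, and Section 3 introduces the groups. Section 4 states the performance results. Section 5 constructs the detector used in the analysis. Section 6 contains the proofs, and Section 7 concludes.

## 2. MODEL AND PRELIMINARIES

Table 1 collects the notation.

**Table 1: Key Terms and Symbols**

| Symbol | Definition |
|---|---|
| $\delta$ | node degree |
| $\Gamma$, $\Gamma_o$ | transitive symmetry group; stabilizer of a fixed node $o$ |
| $S(t)$, $S_n$ | nodes infected by time $t$; first $n$ infected nodes |
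| $\mathbf P_s^n$ | law of $S_n$ when the source is $s$ |
| $P_c$ | correct detection probability of the ML detector |
| $\phi_k(G)$ | limit of $P_c$ as all $k$ snapshot sizes tend to infinity |

### 2.1 Rumor Spreading Model

The network is a known infinite connected simple graph $G=(V,E)$ of finite degree $\delta$. Throughout, a group $\Gamma$ acts on $G$ by automorphisms, transitively on $V$, and $\Gamma_o$ is finite. For a Cayley graph of $\Gamma$, the stabilizer is trivial.

The edges carry independent exponential delays of mean one, and $S(t)$ is the set of nodes within passage time $t$ of the source. By memorylessness, $(S_n)$ is a Markov chain. It picks a uniformly random edge leaving $S_n$ and adds the outer endpoint. We write $\mathbf P_A^n$ for the law at size $n\ge|A|$ when this chain starts from a finite connected set $A$.

The observations are independent node sets $G_{n_1},\dots,G_{n_k}$ with laws $\mathbf P_{s^*}^{n_1},\dots,\mathbf P_{s^*}^{n_k}$. No infection times or transmission edges are observed.

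The transitions of the chain do not involve the source. A detector can therefore *extend* a snapshot: running the chain from $G_n$ up to size $n'\ge n$ produces a set with law $\mathbf P_{s^*}^{n'}$.

### 2.2 ML Rumor Source Detector

The ML detector is
$$\hat s\in\arg\max_{v\in V}\ \prod_{j=1}^k\mathbf P_v^{n_j}(G_{n_j}),$$
with ties broken uniformly at random.

A possibly randomized rule is *equivariant* if applying $\gamma\in\Gamma$ to all its inputs applies $\gamma$ to the law of its output. Extension and ML detection are both equivariant. In particular, $P_c$ does not depend on the source.

## 3. FRAMED AND ADMISSIBLE GROUPS

A subset $U$ of a group is *syndetic* if finitely many left translates of $U$ cover the group.

**DEFINITION 1.** *An infinite group is* framed *if it has syndetic subsets $U_1,\dots,U_r$ such that*
$$U_1U_1^{-1}\cap\dots\cap U_rU_r^{-1}\quad\text{is finite.}\tag{1}$$
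*The group $\Gamma$ is* admissible *if there are a homomorphism $\pi$ from $\Gamma$ onto a framed group and homomorphisms $f_1,\dots,f_m:\Gamma\to\mathbb Z$, $m\ge0$, such that $\ker\pi\cap\ker f_1\cap\dots\cap\ker f_m$ is finite.*

**Remark:** The sets $U_i$ play the role of distinct branches at the source of a tree. Syndeticity will force a rumor to give each of them positive mass. Condition (1) says that only boundedly many viewpoints see $r$ given points in these $r$ directions. Every framed group is admissible, with $m=0$.

An isometric action is *acylindrical* if, for every $\varepsilon>0$, there are $R$ and $N$ such that any two points at distance at least $R$ are both moved by at most $\varepsilon$ by at most $N$ group elements. A group is *acylindrically hyperbolic* if it has a non-elementary acylindrical action on a Gromov hyperbolic space [11]. Non-elementary hyperbolic groups are examples, as is $\mathbb Z^2*\mathbb Z$.

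A subgroup of $\mathrm{PGL}_d(\mathbb R)$ is *strongly irreducible* if it preserves no finite union of proper nonzero subspaces.

**PROPOSITION 1.** *The following groups are framed:*

*(1) every acylindrically hyperbolic group;*

*(2) every discrete strongly irreducible subgroup of $\mathrm{PGL}_d(\mathbb R)$, $d\ge2$;*

*(3) the direct product of two framed groups.*

The proof is in the appendix.

## 4. DETECTION PERFORMANCE

The first result needs only the assumptions of Section 2. Its first part extends [1, Theorem 3(2)].

**PROPOSITION 2.** *(1) $P_c$ is non-increasing in each $n_j$. Hence $\phi_k(G):=\lim_{n_1,\dots,n_k\to\infty}P_c$ exists.*

*(2) If all $n_j\ge2$, every detector errs with probability at least $\frac12\delta^{-k}$ for some source.*

The following is our main result.

**THEOREM 1.** *Suppose that $\Gamma$ is admissible and that $\Gamma_o$ is a maximal finite subgroup of $\Gamma$. Then there are $C,c>0$, depending only on $G$ and $\Gamma$, such that for all $k,n_1,\dots,n_k\ge1$,*
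$$P_c\ge1-Ce^{-ck}.$$
*In particular, $\frac12\delta^{-k}\le1-\phi_k(G)\le Ce^{-ck}$.*

**Remark:** The maximality condition holds for every Cayley graph of a torsion-free group. Some geometric hypothesis is needed, since on the line the detection probability vanishes for large snapshots (see [1, Theorem 1] for $k=2$).

**COROLLARY 1.** *The conclusion of Theorem 1 holds for:*

*(1) the $\delta$-regular tree, $\delta\ge3$;*

*(2) the graph of the hyperbolic tiling by regular $q$-gons with $\delta$ tiles at each node, $1/q+1/\delta<1/2$;*

*(3) every locally finite Cayley graph of a torsion-free acylindrically hyperbolic group;*

*(4) every locally finite Cayley graph of a torsion-free finite-index subgroup of $\mathrm{SL}_d(\mathbb Z)$, $d\ge2$;*

*(5) every Cartesian product $G_1\,\square\cdots\square\,G_l\,\square\,\mathbb Z^m$, where $l\ge1$, $m\ge0$, and each $G_i$ is as in (1)–(4).*

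The next theorem describes what happens without maximality.

**THEOREM 2.** *Suppose that $\Gamma$ is admissible. There are a finite subgroup $H\supseteq\Gamma_o$ and constants $C,c>0$ with the following properties. Call the sets $\gamma Ho$, $\gamma\in\Gamma$,* blocks. *They partition $V$ and have size $b=[H:\Gamma_o]$.*

*(1) For all $k,n_1,\dots,n_k$, an equivariant detector returns a node in the block of the source with probability at least $1-Ce^{-ck}$.*

*(2) If $u$ and $v$ lie in the same block, then $\|\mathbf P_u^n-\mathbf P_v^n\|_{\rm TV}\to0$ as $n\to\infty$.*

*(3) For every $k$, we have $(1-Ce^{-ck})/b\le\phi_k(G)\le1/b$.*

**Remark:** The case $b>1$ does occur. Replace each node by two adjacent twins, each joined to both twins of every former neighbor. The admissible group $\Gamma\times\mathbb Z/2$ acts transitively on the new graph. Swapping one pair of twins is an automorphism that fixes every snapshot containing both. The two twins are therefore asymptotically indistinguishable as sources.

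## 5. DETECTOR FOR GRAPHS WITH CYCLES

We analyze an auxiliary two-stage detector and then compare it with the ML detector. Fix $\pi$, $U_1,\dots,U_r$ and $f_1,\dots,f_m$ as in Definition 1, and put $R=r+m$.

### 5.1 Short Lists

We use two statistics of a finite nonempty set $S\subset V$.

The first is a *sample* of $S$, meaning a uniformly random element $Y$ of $\{\gamma\in\Gamma:\gamma o\in S\}$.

The second is attached to a homomorphism $f:\Gamma\to\mathbb Z$. Since $f$ vanishes on the finite group $\Gamma_o$, the formula $f(\gamma o)=f(\gamma)$ defines a function on $V$ with $f(\gamma x)=f(\gamma)+f(x)$. Put
$$W_\theta(S)=\sum_{x\in S}e^{\theta f(x)},\qquad X(S)=\frac1{2\theta}\log\frac{W_\theta(S)}{W_{-\theta}(S)}.\tag{2}$$
Then $X(\gamma S)=X(S)+f(\gamma)$.

Given $R$ snapshots, proceed as follows.

- For $i\le r$, extend the $i$th snapshot to a size at which Lemma 3 below applies to $\pi^{-1}(U_i)$. Take a sample $Y_i$ of the extended set.
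- For $j\le m$, extend the $(r+j)$th snapshot to a size $n$ at which Lemma 4 below applies to $f_j$. Let $X_j$ be the value of $X-a_n$ on the extended set, and let $D_j$ be the constant $D$ of that lemma.

The *short list* is
$$\mathcal L=\big\{\gamma o:\ \pi(\gamma^{-1}Y_i)\in U_i\ (i\le r),\ \ |X_j-f_j(\gamma)|\le D_j\ (j\le m)\big\}.\tag{3}$$
This construction is equivariant.

### 5.2 Two-Stage Detection

**Algorithm 1: Two-Stage Source Detection**

**Input:** $G_{n_1},\dots,G_{n_k}$.

1. Put $\ell=\lfloor k/(2R)\rfloor$. Split the first $\ell R$ snapshots into $\ell$ groups of size $R$.
2. Form the list (3) independently from each group. Let $\mathcal L^*$ be the union of these lists.
3. If $\mathcal L^*$ is empty, choose a uniformly random node of $G_{n_1}$. Otherwise, choose a node of $\mathcal L^*$ maximizing the likelihood of the remaining $k-\ell R$ snapshots, with uniform tie-breaking.

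**Output:** the chosen node.

## 6. PROOFS

### 6.1 Lemmas

We use four lemmas, proved in the appendix.

**LEMMA 1.** *For any snapshot sizes, no equivariant detector has a larger correct detection probability than the ML detector.*

**LEMMA 2.** *If $\Gamma$ is admissible, there is $h>0$ such that at least $h|A|$ edges leave every finite set $A\subset V$.*

**LEMMA 3.** *Let $U\subseteq\Gamma$ be syndetic. There are $p>0$ and $n_0$ such that, for source $o$ and every $n\ge n_0$, a sample of $S_n$ lies in $U$ with probability at least $p$.*

**LEMMA 4.** *Suppose that $\Gamma$ is admissible, and let $f:\Gamma\to\mathbb Z$ be a homomorphism. There are $\theta,p>0$ and $D<\infty$ such that, for infinitely many $n$ and suitable real numbers $a_n$, the statistic (2) satisfies*
$$\mathbf P_o^n\big(|X-a_n|\le D\big)\ge p.$$

### 6.2 Proposition 2

Extending the snapshots and then applying the ML detector for the larger sizes is an equivariant rule. Lemma 1 gives part (1).

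For part (2), let $u,v$ be adjacent. Under either source, $S_2=\{u,v\}$ has probability $1/\delta$. Both joint laws therefore dominate
$$\delta^{-k}\bigotimes_j\mathbf P_{\{u,v\}}^{n_j}.$$
The two error probabilities of any detector consequently sum to at least $\delta^{-k}$. ∎

### 6.3 Theorem 2

**a. The list is short and often contains the source.**

Since $\pi$ is onto, each $\pi^{-1}(U_i)$ is syndetic in $\Gamma$. Suppose that the source is $o$. By Lemmas 3 and 4 and independence, the identity element satisfies all conditions in (3) with probability at least some $p>0$. This $p$ does not depend on the snapshot sizes. By equivariance, the list contains the source with probability at least $p$ for every source.

If $\gamma$ and $\gamma'$ both satisfy the conditions in (3), then $g=\gamma'^{-1}\gamma$ satisfies
$$\pi(g)\in\bigcap_iU_iU_i^{-1},\qquad |f_j(g)|\le2D_j\quad(j\le m).$$
These conditions leave finitely many values for $(\pi,f_1,\dots,f_m)(g)$, and this homomorphism has finite kernel. Hence $|\mathcal L|\le L$ for a constant $L$, whatever the data.

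**b. Distinct blocks are uniformly separated.**

Put $\Delta_n(u,v)=\|\mathbf P_u^n-\mathbf P_v^n\|_{\rm TV}$. Extension shows that $\Delta_n$ is non-increasing in $n$. Its limit $\Delta$ is a $\Gamma$-invariant pseudometric on $V$.

Let $Q$ be any finite set of nodes $v$ with $\Delta(o,v)<p/(2R)$. Choose $n$ such that $\Delta_n(o,v)<p/(2R)$ for all $v\in Q$, and form $\mathcal L$ from $R$ snapshots of size $n$. Writing the source as a subscript, we have for $v\in Q$
$$\mathbf P_o(v\in\mathcal L)\ge\mathbf P_v(v\in\mathcal L)-R\,\Delta_n(o,v)\ge p/2.$$
Summing over $Q$ gives $|Q|p/2\le L$. Therefore
$$\#\{v:\Delta(o,v)<p/(2R)\}\le2L/p.\tag{4}$$

Define $H=\{\gamma:\Delta(o,\gamma o)=0\}$. Invariance and the triangle inequality make $H$ a subgroup containing $\Gamma_o$. It is finite by (4). Its blocks are exactly the classes of the relation $\Delta=0$, which proves part (2).

By (4), the positive values of $\Delta(o,\cdot)$ are bounded below by some $\eta\in(0,1)$. Transitivity and monotonicity give
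$$\Delta_n(u,v)\ge\eta\qquad\text{for all $n$ and all $u,v$ in different blocks.}\tag{5}$$

**c. Error of Algorithm 1.**

The union $\mathcal L^*$ has at most $Lk$ nodes. It misses the source $s^*$ with probability at most $(1-p)^\ell$.

Let $v$ lie outside the block of $s^*$. By (5) and the Cauchy–Schwarz inequality,
$$\sum_S\sqrt{\mathbf P_{s^*}^n(S)\,\mathbf P_v^n(S)}\le\sqrt{1-\Delta_n(s^*,v)^2}\le\sqrt{1-\eta^2}.$$
At least $k/2$ snapshots remain for the second stage, and they are independent of $\mathcal L^*$. Apply Markov's inequality to the square root of their likelihood ratio. The probability that $v$ is at least as likely as $s^*$ is then at most $(1-\eta^2)^{k/4}$.

Condition on $\mathcal L^*$ and take a union bound. The output lies outside the block of $s^*$ with probability at most
$$(1-p)^{\lfloor k/(2R)\rfloor}+Lk(1-\eta^2)^{k/4}\le Ce^{-ck}.$$
Algorithm 1 is equivariant, so part (1) follows.

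**d. The ML detector.**

Run Algorithm 1 and return a uniformly random node of the resulting block. This rule is equivariant, so Lemma 1 gives
$$P_c\ge(1-Ce^{-ck})/b\qquad\text{for all snapshot sizes.}\tag{6}$$
Conversely,
$$bP_c=\sum_{v\in Ho}\mathbf P_v(\hat s=v)\le\sum_{v\in Ho}\Big(\mathbf P_o(\hat s=v)+\sum_{j=1}^k\Delta_{n_j}(o,v)\Big).$$
The right side is at most $1+o(1)$ as all sizes tend to infinity. This proves part (3). ∎

### 6.4 Theorem 1

Maximality forces $H=\Gamma_o$, so $b=1$. Now apply (6) and Proposition 2. ∎

### 6.5 Corollary 1

In cases (1)–(4) we exhibit a framed group with maximal finite stabilizers.

(1) The non-elementary hyperbolic group $(\mathbb Z/\delta)*(\mathbb Z/2)$ acts transitively on the $\delta$-regular tree, with stabilizer $\mathbb Z/\delta$. Every finite group acting on a tree fixes a node or an edge midpoint. The stabilizer of $o$ fixes only $o$, so it is maximal finite.

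(2) Take the orientation-preserving symmetries of the tiling. They act properly and cocompactly on the hyperbolic plane, so they form a non-elementary hyperbolic group. This group is transitive on nodes. Every finite subgroup fixes a point of the plane, and $\Gamma_o$ fixes only $o$. Hence $\Gamma_o$ is maximal finite.

(3) Apply Proposition 1(1) and torsion-freeness.

(4) Such a subgroup embeds discretely in $\mathrm{PGL}_d(\mathbb R)$. Its finite-index subgroups are Zariski dense in $\mathrm{SL}_d$, so it is strongly irreducible. Apply Proposition 1(2).

(5) Use $\Gamma_1\times\dots\times\Gamma_l\times\mathbb Z^m$. Let $\pi$ be the projection onto the first $l$ factors, whose product is framed by Proposition 1(3). Let the $f_j$ be the lattice coordinates. A finite subgroup containing the stabilizer projects in each factor to a finite subgroup containing that factor's stabilizer. It therefore equals the stabilizer. ∎

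## 7. CONCLUSION

We showed that a bounded number of independent SI snapshots identifies the source with high probability on every graph with a transitive admissible group and maximal finite stabilizers. The error decays exponentially in the number of snapshots, uniformly in their sizes. The proof never evaluates the likelihood. It produces a list of bounded size, and then uses that list to show that distinct sources stay uniformly distinguishable.

We do not determine the best exponent. Other questions not settled here include efficient detection, graphs without symmetry, and whether every locally finite Cayley graph of a torsion-free nonamenable group has the property in Theorem 1.

## APPENDIX

### Proof of Proposition 1

**(1)** Fix a non-elementary acylindrical action on a hyperbolic space, with base point $x$. For group elements $y,z$, write
$$|y|=\operatorname{dist}(x,yx),\qquad \langle y,z\rangle=\tfrac12\big(|y|+|z|-|y^{-1}z|\big).$$
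Hyperbolicity gives a constant $\varrho$ with $\langle y,w\rangle\ge\min\{\langle y,z\rangle,\langle z,w\rangle\}-\varrho$. The definition and the triangle inequality give
$$\langle a,az\rangle+\langle a^{-1},z\rangle=|a|,\qquad |\langle gy,gz\rangle-\langle y,z\rangle|\le|g|.\tag{7}$$

By [11, Theorem 1.1], the group contains infinitely many independent loxodromic elements. Choose three of them, $g_1,g_2,g_3$. Each has exactly two fixed points on the boundary, and these pairs are disjoint. Sequences tending to distinct boundary points have bounded Gromov products. Hence there is $C_0$ such that, for all $N\ge1$ and $i\ne j$,
$$\langle g_i^N,g_j^N\rangle\le C_0,\qquad \langle g_i^{-N},g_j^{-1}g_i^{-N}\rangle\le C_0.$$
Put $C_1=C_0+\varrho+\max_j|g_j|$ and $a_i=g_i^N$, and define
$$U_i=\{y:\langle a_i,y\rangle\ge|a_i|-C_1\}.$$
The integer $N$ will be large. None of the constants below depends on it.

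*The sets are syndetic.* Fix $j\ne i$ and a group element $z$. At least one of $\langle a_i^{-1},z\rangle$ and $\langle g_j^{-1}a_i^{-1},z\rangle$ is at most $C_0+\varrho$. By (7), at least one of $\langle a_i^{-1},z\rangle$ and $\langle a_i^{-1},g_jz\rangle$ is therefore at most $C_1$. By (7) again, $a_iz\in U_i$ or $a_ig_jz\in U_i$. Thus two translates of $U_i$ cover the group.

*Condition (1) holds.* Put $C_2=C_0+2\varrho$, and take $N$ so large that $|a_i|-C_1>C_2$ for every $i$. Apply hyperbolicity twice along $a_i,y,z,a_j$. This gives
$$\langle y,z\rangle\le C_2\qquad(y\in U_i,\ z\in U_j,\ i\ne j).$$

Suppose that $gy_i=y_i'$ with $y_i,y_i'\in U_i$ for $i=1,2,3$. At most one index has $\langle g,y_i'\rangle>C_2+\varrho$, and at most one has $\langle g^{-1},y_i\rangle>C_2+\varrho$. Applying (7) with a remaining index gives
$$|g|\le C_3:=2(C_2+\varrho).$$

Next, $\langle a_1,y_1'\rangle\ge|a_1|-C_1$, and (7) gives $\langle ga_1,y_1'\rangle\ge|a_1|-C_1-C_3$. Hence $\langle a_1,ga_1\rangle\ge|a_1|-C_1-C_3-\varrho$. Since $|ga_1|\le|a_1|+C_3$, it follows that
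$$\operatorname{dist}(a_1x,ga_1x)\le\varepsilon:=2C_1+3C_3+2\varrho.$$
Thus $g$ moves both $x$ and $a_1x$ by at most $\varepsilon$. For large $N$, acylindricity leaves only finitely many such $g$.

**(2)** The group is infinite, since otherwise the orbit of a line would be an invariant finite union of subspaces. Let $\Lambda$ be a minimal nonempty closed invariant subset of the projective space $\mathbb P(\mathbb R^d)$.

No finite union of proper subspaces contains $\Lambda$. Indeed, such unions are closed under finite intersection and satisfy the descending chain condition. If one contained $\Lambda$, there would be a least one, and it would be invariant.

We can therefore choose successively $\xi_0,\dots,\xi_d\in\Lambda$ such that any $d$ of them are linearly independent. The map $g\mapsto(g\xi_0,\dots,g\xi_d)$ is a homeomorphism from $\mathrm{PGL}_d(\mathbb R)$ onto the open set of all such projective frames. Choose compact neighborhoods $O_i$ of $\xi_i$ whose product $O$ lies in this open set. Then $\{g:gO\cap O\ne\emptyset\}$ is compact, so it meets the discrete subgroup in a finite set.

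Let $U_i$ consist of the subgroup elements $y$ with $y\xi_0\in O_i$, for $0\le i\le d$. Any $g\in\bigcap_iU_iU_i^{-1}$ satisfies $gO\cap O\ne\emptyset$, which proves (1). By minimality and compactness, finitely many translates of $O_i$ cover $\Lambda$. The same translates of $U_i$ cover the subgroup.

**(3)** Repeat sets so that the two families have the same length, and use the products $U_i\times U_i'$. ∎

### Proof of Lemma 1

If $F\ge0$ is a function on $V\times V$ invariant under the diagonal action, then
$$\sum_vF(o,v)=\frac1{|\Gamma_o|}\sum_{\gamma}F(o,\gamma o)=\frac1{|\Gamma_o|}\sum_\gamma F(\gamma^{-1}o,o)=\sum_uF(u,o).\tag{8}$$

Let $p_v(\mathbf S)$ be the likelihood of the tuple of snapshots $\mathbf S$, and put $Z(\mathbf S)=\sum_vp_v(\mathbf S)$. This sum is finite, because only nodes in the snapshots contribute. Let an equivariant detector return $v$ with probability $q(v\mid\mathbf S)$. Apply (8) to
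$$F(u,v)=\sum_{\mathbf S:\,Z(\mathbf S)>0}\frac{p_u(\mathbf S)\,p_v(\mathbf S)\,q(v\mid\mathbf S)}{Z(\mathbf S)}.$$
The right side of (8) is the detector's correct detection probability. The left side is
$$\mathbf E_o\Big[\sum_v\frac{p_v(\mathbf S)\,q(v\mid\mathbf S)}{Z(\mathbf S)}\Big]\le\mathbf E_o\Big[\frac{\max_vp_v(\mathbf S)}{Z(\mathbf S)}\Big].$$
The ML detector attains equality. ∎

### Proof of Lemma 2

We first show that a framed group is nonamenable. Under a left-invariant mean, every syndetic set has positive mass. The iterated mean on the $r$th power of the group then gives positive mass to $U_1\times\dots\times U_r$, and it is invariant under diagonal left translation.

By (1), we can choose infinitely many elements $z_j$ with $z_j^{-1}z_l\notin\bigcap_iU_iU_i^{-1}$ for $j\ne l$. The corresponding diagonal translates of $U_1\times\dots\times U_r$ are disjoint and have equal positive mass. This is impossible. Since $\Gamma$ maps onto a framed group, $\Gamma$ is nonamenable too.

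For finite $A\subset V$, let $e(A)$ count the edges leaving $A$, and put $\tilde A=\{\gamma:\gamma o\in A\}$. Then $|\tilde A|=|\Gamma_o||A|$. If $z\in\Gamma$ moves $o$ by graph distance $j$, every element of $\tilde Az\setminus\tilde A$ sends $o$ to a node outside $A$ within distance $j$ of $A$. Hence
$$|\tilde Az\setminus\tilde A|\le|\Gamma_o|\,\delta^{j}e(A).$$
If $e(A)/|A|$ could be arbitrarily small, the sets $\tilde A$ would give a Følner sequence in $\Gamma$, a contradiction. ∎

### Proof of Lemma 3

Write $\Gamma=\bigcup_{z\in F}zU$ with $F$ finite. Choose a finite connected set $A\subset V$ containing $Fo$, and put $n_0=|A|$.

For each $z\in F$, the set $z^{-1}A$ is connected and contains $o$. At most $\delta i$ edges leave a set of size $i$. The chain started at $o$ therefore passes through $z^{-1}A$ with probability at least
$$c_A=\prod_{i=1}^{n_0-1}\frac1{\delta i}.$$
Let $Y$ be a sample of $S_n$, where $n\ge n_0$. The Markov property and equivariance give
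$$\mathbf P_o^n(Y\in U)\ge c_A\,\mathbf P_{z^{-1}A}^n(Y\in U)=c_A\,\mathbf P_A^n(Y\in zU).$$
Summing over $z\in F$ yields $\mathbf P_o^n(Y\in U)\ge c_A/|F|$. ∎

### Proof of Lemma 4

The source is $o$, and $f(o)=0$. Constants in this proof do not depend on the time $t$. By transitivity, $f$ changes by at most some $\kappa<\infty$ along every edge.

**a. Growth rates.**

For real $\vartheta$, put $M_\vartheta(t)=\mathbf E\,W_\vartheta(S(t))$. A given self-avoiding path of $j$ edges is traversed within time $t$ with probability at most $t^j/j!$. Counting paths gives
$$1\le M_\vartheta(t)\le\exp\big(\delta e^{|\vartheta|\kappa}t\big).$$
The function $M_\vartheta$ is continuous and non-decreasing.

Let $\Phi_t(A)$ be the mean of $W_\vartheta$ at time $t$ when all of $A$ is initially infected. With common edge delays, the set infected from $A$ is the union of the sets infected from its individual nodes. Hence
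$$0\le\Phi_t(A\cup\{x\})-\Phi_t(A)\le e^{\vartheta f(x)}M_\vartheta(t),\tag{9}$$
and $\Phi_t(A)\le W_\vartheta(A)M_\vartheta(t)$. The Markov property now gives
$$M_\vartheta(s+t)\le M_\vartheta(s)M_\vartheta(t).\tag{10}$$

Therefore $\lambda(\vartheta)=\lim_{t\to\infty}t^{-1}\log M_\vartheta(t)$ exists. It is finite and convex in $\vartheta$, hence continuous. By Lemma 2, a set of size $i$ grows at rate at least $hi$, so $\lambda_0:=\lambda(0)\ge h>0$.

Put $\beta=\lambda_0/20$. Choose $\theta>0$ such that $|\lambda(\vartheta)-\lambda_0|\le\beta$ for $|\vartheta|\le2\theta$. There is then a constant $C_1$ with
$$M_\vartheta(s)\le C_1e^{(\lambda_0+2\beta)s}\qquad\big(s\ge0,\ \vartheta\in\{0,\pm\theta,\pm2\theta\}\big).\tag{11}$$

**b. Good times.**

Let $\Theta=\{0,\theta,-\theta\}$ and $\Pi(t)=\prod_{\vartheta\in\Theta}M_\vartheta(t)$. The exponential growth rate of $\Pi$ is at least $3\lambda_0-2\beta$. The continuous function $\Pi(t)e^{-(3\lambda_0-3\beta)t}$ therefore tends to infinity.

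Call $t$ *good* if this function attains its maximum over $[0,t]$ at $t$. There are arbitrarily large good times. For good $t$, for $0\le s\le t$ and for $\vartheta\in\Theta$, inequalities (10) and (11) give
$$\frac{M_\vartheta(t-s)}{M_\vartheta(t)}=\frac{\Pi(t-s)}{\Pi(t)}\prod_{\vartheta'\in\Theta\setminus\{\vartheta\}}\frac{M_{\vartheta'}(t)}{M_{\vartheta'}(t-s)}\le C_1^2e^{-(\lambda_0-7\beta)s}.\tag{12}$$

**c. Second moments.**

Fix a good $t$ and $\vartheta\in\Theta$. The process $\Phi_{t-s}(S(s))$, $0\le s\le t$, is the martingale of conditional expectations of $W_\vartheta(S(t))$. It has finitely many jumps and is continuous and monotone between them. Its quadratic variation is thus the sum of its squared jumps.

Let $T_x$ be the infection time of $x$. By (9), the jump at $T_x$ is at most $e^{\vartheta f(x)}M_\vartheta(t-T_x)$. Grouping the jumps by $\lfloor T_x\rfloor$, we get
$$\operatorname{Var}W_\vartheta(S(t))\le\mathbf E\sum_{x:\,T_x\le t}e^{2\vartheta f(x)}M_\vartheta(t-T_x)^2\le\sum_{j=0}^{\lfloor t\rfloor}M_{2\vartheta}(j+1)\,M_\vartheta(t-j)^2.$$
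By (11) and (12), the $j$th term is at most a constant times $e^{-(\lambda_0-16\beta)j}M_\vartheta(t)^2$. Since $\lambda_0-16\beta>0$,
$$\operatorname{Var}W_\vartheta(S(t))\le C_2M_\vartheta(t)^2.$$

The Paley–Zygmund inequality shows that the event $\{W_\vartheta(S(t))\ge M_\vartheta(t)/2\}$ has probability at least $1/(4+4C_2)$. Each of these three events is decreasing in the independent edge delays. By Harris's inequality that decreasing events are positively correlated [14], their intersection $\mathcal E$ satisfies
$$\mathbf P(\mathcal E)\ge c_0:=(4+4C_2)^{-3}.$$

**d. From fixed time to fixed size.**

Put $n=\lceil4M_0(t)/c_0\rceil\le5M_0(t)/c_0$. These sizes tend to infinity along good times. Let $\tau_n$ be the time at which the infected set reaches size $n$. We bound three exceptional events.

First, Markov's inequality gives $\mathbf P(|S(t)|>n)\le c_0/4$.

Second, $|S(t)|\ge M_0(t)/2$ on $\mathcal E$. By Lemma 2, each later infection then takes conditional mean time at most $2/(hM_0(t))$. Hence
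$$\mathbf E\big[(\tau_n-t)^+\mathbf 1_{\mathcal E}\big]\le\frac{10}{c_0h}.$$
With $w=40/(c_0^2h)$, we obtain $\mathbf P(\mathcal E,\ \tau_n>t+w)\le c_0/4$.

Third, put $K=8\max\{M_\theta(w),M_{-\theta}(w)\}/c_0$. By (10), each of the two events $\{W_{\pm\theta}(S(t+w))>KM_{\pm\theta}(t)\}$ has probability at most $c_0/8$.

Thus $\mathcal E$ occurs without any exceptional event with probability at least $c_0/4$. In that case $S(t)\subseteq S_n\subseteq S(t+w)$, and so
$$\frac12\le\frac{W_{\pm\theta}(S_n)}{M_{\pm\theta}(t)}\le K.$$
The lemma follows with
$$a_n=\frac1{2\theta}\log\frac{M_\theta(t)}{M_{-\theta}(t)},\qquad D=\frac{\log(2K)}{2\theta},\qquad p=\frac{c_0}4.\qquad∎$$
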